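# b-Bit Minwise Hashing for Any Number of Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, König and Gui showed how to estimate the resemblance of three sets from $b$-bit minwise hashes, for $b\ge2$. We extend their result to any number $m$ of sets without changing the hashing scheme.

For sparse data, where distinct minima receive independent uniform $b$-bit values, we give a table-lookup estimator with bias $O(e^{-2^b})$ **for all $m$ simultaneously**. For large $m$, this is optimal up to an absolute constant among estimators that average a function of single samples. A variant has bias below $1.2\times10^{-6}$ at $b=4$, and its variance is bounded by the formula for two sets.

For data of any density, we prove an inclusion–exclusion identity for the hashed values. It implies that, given the set sizes and a large enough universe, **two bits per sample are necessary and sufficient** to reach arbitrary accuracy for every $m\ge3$. Our bound on the number of samples for this second estimator grows at least exponentially with $m$.

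## 1 Introduction

Many applications ask for the overlap of more than three sets. A search query may contain many words, a database query many predicates, and a group of near-duplicates many documents. Each set is usually hashed once, before the queries are known. It therefore matters how many sets can be compared from hashes that are already stored.

### 1.1 Minwise Hashing

Minwise hashing [1] applies a random permutation to the universe and keeps the minimum of each set. The minima of $m$ sets coincide with probability equal to their resemblance. If only the lowest $b$ bits are kept, different minima can look equal. On sparse data, counting the samples in which all values agree then has worst-case bias $2^{-b}$.

### 1.2 Prior Work on b-Bit Minwise Hashing

Li and König [2] removed this bias for two sets, and later gave likelihood estimators [4]. Li, König and Gui [3] treated three sets. Their Theorem 1 is a collision formula that is inverted by iteration, and their Theorems 2 and 3 give an unbiased estimator for sparse data.

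Pagh, Stöckel and Woodruff [5] proved that $b$-bit hashing is space optimal for two sets. For the intersection size of many sets they proposed a different summary. Our question is what the existing $b$-bit hashes reveal about resemblance, and we make no claim about minimum storage over all summaries.

In the sparse limit, the hashed values form a divide and color model [6, 7]. Such a coloring need not determine the law of the underlying partition, although Björnberg et al. [8] obtained positive results for residual allocation models. Our use of duality and complex analysis to study bias follows work on population recovery [9, 10, 11]. The linear dependence that rules out unbiased averaging for $m>2^b$ is classical in the theory of partition algebras [12].

### 1.3 Notation

Let $S_1,\dots,S_m\subseteq\Omega=\{0,\dots,D-1\}$ be nonempty, with $m\ge2$ and $f_i=|S_i|$. For nonempty $V\subseteq[m]$, put

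$$U_V=\Big|\bigcup_{i\in V}S_i\Big|,\qquad R_V=\frac{|\bigcap_{i\in V}S_i|}{U_V},\qquad U=U_{[m]},\qquad R=R_{[m]}.$$

- $q=2^b$, $x_j=j/q$, and $\beta=q!/q^q$. Stirling's formula gives $\sqrt{2\pi q}\,e^{-q}\le\beta\le e\sqrt q\,e^{-q}$.
- For a uniformly random permutation $\pi$, let $z_i=\min\pi(S_i)$. The stored **label** is $X_i=z_i\bmod q$.
- $N$ is the number of distinct $z_i$, and $d$ is the number of distinct $X_i$. Thus $\Pr(N=1)=R$.
- A **sample** is the vector $X=(X_1,\dots,X_m)$. We have $k$ independent samples.

In the **sparse model**, the $N$ distinct minima receive independent uniform labels. This is the regime of Theorems 2 and 3 of [3]. The model is exact if the label is a separate, fully random hash of the minimizing element. For the lowest bits of the minimum, it is justified as follows.

**Lemma 1** *The law of a sample is within total variation distance $3mqU/D$ of its law in the sparse model.*

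### 1.4 Main Contributions

- We prove an identity that is linear in the union sizes and holds for every $m$, $b$ and density, with an explicit error for finite $D$ (Theorem 1). For three sets it replaces the iteration of [3] by a closed form.
- In the sparse model, we show that the least worst-case bias of an averaging estimator, over all $m$, is $\Theta(e^{-2^b})$. It is attained with variance $O(1/k)$, independently of $m$ and $b$ (Theorems 2–4).
- For each fixed $m\ge3$ and large $D$, we show that a nonlinear estimator using the set sizes reaches any accuracy with $b=2$, and that no estimator does so with $b=1$ (Theorems 5 and 6).

Algorithm 1 is the procedure we suggest for sparse data. All proofs are in the appendices.

---

**Algorithm 1** Estimating $m$-way resemblance from sparse data, with $b\ge2$.

**Pre-processing:** For each set and each of $k$ permutations, store the lowest $b$ bits of the minimum. Tabulate the weights $\theta_1,\dots,\theta_q$ of Eq. (2), using $K=K_1$.

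**Estimation:**
1. For $t=1,\dots,k$, count the number $d_t$ of distinct labels in sample $t$.
2. Return $\hat R=\frac1k\sum_{t=1}^k\theta_{d_t}$.

---

## 2 The Precise Probability Analysis for m Sets

We single out the label $q-1$. For nonempty $V\subseteq[m]$, define

$$h_V=\Pr(X_i\ne q-1\text{ for all }i\in V),$$
$$g_V=\Pr(\text{the }X_i,\ i\in V,\text{ are all equal and differ from }q-1).$$

**Theorem 1** *Let $\eta=\min\{\sum_i1/f_i,\ 3mqU/D\}$. For every $b\ge1$ and nonempty $T\subseteq[m]$,*

$$\Big|\,U_T\,g_T-\sum_{\emptyset\ne V\subseteq T}(-1)^{|V|+1}U_V\,h_V\Big|\le2^{|T|}U_T\,\eta.\tag{1}$$

*In the sparse model, the left side is zero.*

The error $\eta$ vanishes as $D\to\infty$ with fixed densities, which is the setting of Theorem 1 of [3]. For three sets, that limit gives

$$U_{ij}=\frac{f_ih_i+f_jh_j}{h_{ij}+g_{ij}},\qquad U_{123}=\frac{\sum_{i<j}U_{ij}h_{ij}-\sum_if_ih_i}{h_{123}-g_{123}},$$

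provided the denominators are nonzero. The last denominator is the probability that the labels avoid $q-1$ and are not all equal. It is always zero when $b=1$. The same obstruction appears at every odd order, and Section 4 shows that a second bit removes it.

## 3 A Simple Estimator for Sparse Data

### 3.1 The Estimator, Its Bias and Its Variance

Let $b\ge2$. For a polynomial $K$, define

$$\theta_d=\sum_{j=d}^q(-1)^{j-1}\binom{q-d}{j-d}\frac{K(x_j)}{x_j},\qquad \hat R=\frac1k\sum_{t=1}^k\theta_{d_t}.\tag{2}$$

We use three choices:

$$K_0(y)=1,\qquad K_1(y)=\prod_{j=2}^q(1-x_jy),\qquad K_2(y)=(1-y^2)\prod_{j=4}^q(1-x_jy).$$

The weights depend on neither $m$ nor the set sizes.

**Theorem 2** *Assume the sparse model and $b\ge2$.*

*(a) With $K_0$, the estimator is unbiased for every $m\le2^b$.*

*(b) With $K_1$, for every $m$, $\ |E\hat R-R|\le1.04\,(1-R)\,\beta$.*

*(c) With $K_2$, for every $m$, $\ |E\hat R-R|\le C\,(1-R)\,e^{-2^b}$, where $C$ is an absolute constant.*

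**Theorem 3** *Assume the sparse model and $b\ge2$, and write $\bar R=E\hat R$. With $K_1$ and any $m$, or with $K_0$ and $m\le2^b$,*

$$\mathrm{Var}(\hat R)\le\frac{1-\bar R}{k}\Big(\bar R+\frac1{2^b-1}\Big).\tag{3}$$

*With $K_2$ and any $m$, (3) holds with $2/(2^b-1)$ in place of $1/(2^b-1)$.*

The right side of (3) is the variance of the two-set estimator of [2] at resemblance $\bar R$. Two special cases illustrate the weights.

- $K_0$ gives $\theta_d=(-1)^{d-1}/\binom{q-1}{d-1}$. For $m=3$, this is the estimator in Eq. (8) of [3].
- $K_1$ with $b=2$ gives $(\theta_1,\dots,\theta_4)=(1,-\frac{55}{192},\frac{35}{384},0)$.

### 3.2 A Matching Lower Bound

An **averaging estimator** has the form $\frac1k\sum_tF(X^{(t)})$, where $X^{(t)}$ is sample $t$. The real function $F$ is arbitrary and may depend on $m$, $b$ and the set sizes. The sparse estimators of [2, 3] have this form.

**Theorem 4** *Assume the sparse model and fix $b\ge1$. If $m>2^b$, no averaging estimator is unbiased on all inputs. For all sufficiently large $m$, every averaging estimator has absolute bias at least $\frac12e^{-2^b}$ on some $m$ sets of equal size.*

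Hence the threshold for an averaging estimator to have bias at most $\varepsilon$ for all $m$ is $2^b=\ln(1/\varepsilon)+O(1)$.

## 4 Two Bits Suffice at Every Density, Using Theorem 1

We now drop the averaging restriction and the sparsity assumption. Take $b=2$, discarding any further bits, and suppose the $f_i$ are known. Let $\hat g_V,\hat h_V$ be the empirical frequencies. Set $\tilde U_{\{i\}}=f_i$, and for $|T|\ge2$ define recursively

$$\tilde U_T=\frac{\sum_{\emptyset\ne V\subsetneq T}(-1)^{|V|+1}\tilde U_V\hat h_V}{\hat g_T+(-1)^{|T|}\hat h_T},\qquad \tilde R=\frac{\sum_{\emptyset\ne V\subseteq[m]}(-1)^{|V|+1}\tilde U_V}{\tilde U_{[m]}}.\tag{4}$$

Clip $\tilde R$ to $[0,1]$, and return $0$ if a denominator vanishes.

**Theorem 5** *Let $b=2$. Suppose $1-R_{ij}\ge\gamma>0$ for all $i\ne j$, and $R_{[m-1]}\ge\rho>0$. For every $D$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

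$$|\tilde R-R|\le4\,m!\Big(\frac{256}{\gamma\rho}\Big)^{m-1}(\delta+\eta),\qquad\delta=\sqrt{\frac{\ln(2^{m+2}/\alpha)}{2k}}.\tag{5}$$

Apart from $\eta$, the error decreases as $k^{-1/2}$. At a slower rate, both assumptions on the sets can be removed.

**Theorem 6** *For each $m$ there is a constant $C_m$ with the following property. Let $\varepsilon,\alpha\in(0,1)$, $D\ge C_m\varepsilon^{-4m}$ and $k\ge C_m\varepsilon^{-4m}\ln(2/\alpha)$. Then one estimator, given the set sizes and $k$ two-bit samples, has error at most $\varepsilon$ with probability at least $1-\alpha$ for any $m$ nonempty sets.*

*If $b=1$, $m\ge3$, $\varepsilon<1/8$ and $\alpha<1/2$, then for every $k$ no such estimator exists once $D$ is large enough.*

## 5 Quantifying the Improvements

Table 1: Worst-case bias over all $m$ in the sparse model.

| $b$ | Counting full agreements | Algorithm 1 (upper bound) |
|---|---|---|
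| 2 | $1/4$ | $0.098$ |
| 3 | $1/8$ | $2.5\times10^{-3}$ |
| 4 | $1/16$ | $1.2\times10^{-6}$ |
| 5 | $1/32$ | $1.9\times10^{-13}$ |
| 6 | $1/64$ | $3.4\times10^{-27}$ |

With six bits, Algorithm 1 has smaller worst-case bias than counting agreements of 64-bit labels.

The storage factor of [3] is $bk\,\mathrm{Var}(\hat R)$. Neglecting the difference between $\bar R$ and $R$, Eq. (3) shows that it improves on 64-bit minwise hashing by a factor of at least

$$\frac{64}{b}\cdot\frac{R}{R+1/(2^b-1)}.$$

For $b=4$ and $R\ge0.2$, this is at least 12. Savings of the size reported in [3] for three sets thus persist for every $m$, at the price of the bias in Table 1.

## 6 Conclusion

The number of bits per sample need not grow with the number of sets. On sparse data, averaging achieves bias $\Theta(e^{-2^b})$ uniformly in $m$. For fixed $m$, known set sizes and a large universe, two bits give any desired accuracy.

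**Future work:** Theorem 4 covers only averaging estimators, and the sample bounds in Section 4 grow rapidly with $m$. We do not know whether a nonlinear estimator can reach arbitrary accuracy at fixed $b$ with $k$ independent of $m$.

## A Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Divide the positions into consecutive windows of length $q$, the last possibly incomplete. Call $\pi$ *bad* if an element of the union lies in the incomplete window, or if some $z_i$ shares its window with another element of the union.

The relative order of the union's elements is independent of the set of positions they occupy. The $U+1$ gaps of unoccupied positions are exchangeable. The first gap, and hence each gap, is shorter than $q-1$ with probability at most $(q-1)U/D$. Each minimum borders two gaps, so

$$\Pr(\text{bad})\le(2m+1)(q-1)U/D\le3mqU/D.$$

Now shuffle each complete window independently and uniformly. The permutation remains uniform. If $\pi$ was not bad, the minimizing elements are unchanged and receive independent uniform labels. ∎

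**Theorem 1.** Let $G_V,H_V$ be the events defining $g_V,h_V$. Let $y$ be the element in position $D-1$, and let $L_V$ be the event $y\in\bigcup_{i\in V}S_i$. Then $\Pr(L_V)=U_V/D$.

The permutation $\pi'=\pi+1\bmod D$ is also uniform. Its labels are $X_i'=0$ if $y\in S_i$, and $X_i'=X_i+1\bmod q$ otherwise.

Put $p_c=\Pr(X_i=c\text{ for all }i\in T)$. For $1\le c\le q-1$, comparing $X'$ with $X$ gives

$$p_c=p_{c-1}-\Pr(X_i=c-1\text{ for all }i\in T,\ L_T).$$

Summing over $c$ gives $p_0-p_{q-1}=\Pr(G_T\cap L_T)$. The same comparison gives

$$\Pr(X_i\ne0\text{ for all }i\in V)=h_V-\Pr(H_V\cap L_V).$$

By inclusion–exclusion, $p_c=\sum_{V\subseteq T}(-1)^{|V|}\Pr(X_i\ne c\text{ for all }i\in V)$. Subtract the case $c=q-1$ from the case $c=0$ and multiply by $D$. This yields the exact identity

$$U_T\Pr(G_T\mid L_T)=\sum_{\emptyset\ne V\subseteq T}(-1)^{|V|+1}U_V\Pr(H_V\mid L_V).\tag{6}$$

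To remove the conditioning, fix an element $v$ and move it to the end of a uniform permutation. The result is uniform given that $v$ is last. The move changes $z_i$ only if $v$ was first in $S_i\cup\{v\}$, which has probability at most $1/f_i$. Each of the $2^{|T|}$ conditional probabilities in (6) is therefore within $\sum_i1/f_i$ of its unconditional value. This proves (1) with $\sum_i1/f_i$ in place of $\eta$.

Next, replace every element by $M$ copies, in a universe of size $M^2D$. The sparse-model law is unchanged. Divide the inequality just proved by $M$ and let $M\to\infty$. By Lemma 1, the left side of (1) is zero in the sparse model. Applying Lemma 1 to the original sets now proves (1) with $3mqU/D$ in place of $\eta$. ∎

## B Proofs of Theorems 2 and 3

**Conditional means.** For $1\le j,d\le q$, let $s_j(d)=\binom{q-d}{j-d}/\binom{q-1}{j-1}$, which is zero if $j<d$. Choose a uniform set of $j$ labels containing $X_1$. Given $X$, it contains all observed labels with probability $s_j(d)$. Given $N$, it does so with probability $x_j^{N-1}$. Hence

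$$E[s_j(d)\mid N]=x_j^{N-1}.\tag{7}$$

Since $\binom{q-1}{j-1}/x_j=\binom qj$, Eq. (2) gives

$$\mu_N:=E[\theta_d\mid N]=\sum_{j=1}^q(-1)^{j-1}\binom qjK(x_j)\,x_j^{N-1}.\tag{8}$$

A $q$-th finite difference annihilates polynomials of degree below $q$. Each of our polynomials has degree below $q$ and $K(0)=1$, so $\theta_1=\mu_1=1$. It follows that

$$|E\hat R-R|\le(1-R)\max_{2\le N\le m}|\mu_N|.$$

**Theorem 2(a).** For $K_0$ and $2\le N\le q$, the same finite-difference fact gives $\mu_N=0$.

**Theorem 2(b).** Let $\omega(y)=\prod_{j=1}^q(y-x_j)$. Then $\omega'(x_j)=(-1)^{q-j}q^{1-q}(j-1)!\,(q-j)!$, so

$$(-1)^{j-1}\binom qjx_j=\frac{(-1)^{q-1}\beta}{\omega'(x_j)}.$$

Both $K_1$ and $K_2$ vanish at $x_q=1$, so all poles of $K/\omega$ lie in the open unit disk. For $N\ge2$, the residue theorem turns (8) into

$$\mu_N=\frac{(-1)^{q-1}\beta}{2\pi i}\oint_{|y|=1}y^{N-2}\frac{K(y)}{\omega(y)}\,dy.\tag{9}$$

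On the unit circle, $|1-xy|=|y-x|$ for real $x$. Thus $|K_1/\omega|=1/|y-x_1|$, whose mean square is $1/(1-q^{-2})$. By Cauchy–Schwarz and $q\ge4$,

$$|\mu_N|\le\beta\,(1-q^{-2})^{-1/2}\le1.04\,\beta.$$

**Theorem 2(c).** Write $\prod_{j=4}^{q-1}\frac{e^{it}-x_j}{1-x_je^{it}}=e^{i\psi(t)}$ with $\psi$ real and smooth, and put

$$A(t)=\frac{1-e^{2it}}{\prod_{j=1}^3(e^{it}-x_j)},\qquad\phi(t)=(N-1)t-\psi(t).$$

By (9) and conjugate symmetry, $|\mu_N|\le\frac\beta\pi\big|\int_0^\pi Ae^{i\phi}\,dt\big|$. Since $x_3\le3/4$, we have $|A(t)|=O(\sin t)$ and $|A'(t)|=O(1)$ on $[0,\pi]$, with absolute constants. This settles $q<16$.

For $q\ge16$, differentiate $\psi'(t)=\sum_{j=4}^{q-1}(1-x_j^2)/|e^{it}-x_j|^2$ to obtain

$$\phi''(t)=\sum_{j=4}^{q-1}\frac{2x_j(1-x_j^2)\sin t}{|e^{it}-x_j|^4}\ge c\,q\sin t\qquad(0\le t\le\pi).$$

Here $c>0$ is absolute, because every term is nonnegative and at least $q/2$ terms have $x_j\in[\frac14,\frac34]$.

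Van der Corput's lemma [13, Ch. VIII, §1.2] states that if $\phi$ is real and smooth and $|\phi''|\ge\Lambda$ on an interval $I$, then

$$\Big|\int_IAe^{i\phi}\Big|=O(\Lambda^{-1/2})\Big(\sup_I|A|+\int_I|A'|\Big).$$

Apply it on the intervals where the distance from $t$ to $\{0,\pi\}$ lies in $[\ell,2\ell]$, for $\ell=\pi/4,\pi/8,\dots$. Each contributes $O(\ell/\sqrt{q\ell})$, and the total is $O(q^{-1/2})$. Therefore $|\mu_N|=O(\beta/\sqrt q)=O(e^{-q})$, uniformly in $N$. ∎

**Theorem 3.** Let $\nabla\varphi(y)=\varphi(y)-\varphi(y+1/q)$. Eq. (2) reads

$$(-1)^{d-1}\theta_d=\nabla^{q-d}[K(y)/y](x_d).$$

For $K=1$, the right side equals $q\,(q-d)!/(d(d+1)\cdots q)=1/\binom{q-1}{d-1}$.

Call $\varphi$ *completely monotone* if $(-1)^n\varphi^{(n)}\ge0$ on $(0,1]$ for all $n\ge0$. Such functions satisfy $\nabla^{q-d}\varphi(x_d)\ge0$. They are closed under sums and products, and include $1/y$ and $1-xy$ for $0\le x\le1$.

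Let $P(y)=\prod_l(1-c_ly)$ with all $c_l\in[0,1]$. Both $P/y$ and

$$\frac{1-P}{y}=\sum_lc_l\prod_{l'<l}(1-c_{l'}y)$$

are completely monotone. Taking $P=K_1$ gives $|\theta_d|\le1/\binom{q-1}{d-1}$.

We can also write $K_2=(1+y)P$ for such a product $P$. Then $K_2/y=P/y+P$ and $2P/y-K_2/y=(1-y)P/y$ are completely monotone. This gives $|\theta_d|\le2/\binom{q-1}{d-1}$.

In both cases $\theta_1=1$ and $\theta_q=0$. So all weights lie in $[-a,1]$, with $a=1/(q-1)$ for $K_1$ and $a=2/(q-1)$ for $K_2$. Expanding $E[(1-\theta_d)(\theta_d+a)]\ge0$ gives the Bhatia–Davis bound $\mathrm{Var}(\theta_d)\le(1-\bar R)(\bar R+a)$, as required.

For $K_0$ and $2\le N\le q$, we have $\Pr(d\in\{1,q\}\mid N)\le1/q$. Indeed, this probability is $q^{1-N}$ if $N<q$, and $(q+q!)/q^q$ if $N=q$. Hence

$$E[\theta_d^2\mid N]\le\frac1q+\frac{1-1/q}{(q-1)^2}=\frac1{q-1}.$$

Thus $E\theta_d^2\le R+(1-R)/(q-1)$, and (3) follows because $\bar R=R$. ∎

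## C Proof of Theorem 4

For a partition $\sigma$ of $[m]$, take sets of one fixed size that are identical within blocks and disjoint across blocks. Then $R=1\{|\sigma|=1\}$, and the blocks receive independent uniform labels. Write $E_\sigma$ for expectation on this input.

**No exact unbiasedness.** Let $\nu(\sigma)$ be the Möbius function of the partition lattice from the finest partition to $\sigma$. Summing $\nu(\sigma)$ over the partitions on whose blocks a label vector is constant gives $1$ if its entries are distinct, and $0$ otherwise. For $m>q$, therefore,

$$\sum_\sigma\nu(\sigma)\,q^{|\sigma|}E_\sigma F=0\quad\text{for every }F.$$

Unbiasedness would make this sum $(-1)^{m-1}(m-1)!\,q\ne0$.

**Reduction to functions of $d$.** Suppose $F$ has absolute bias at most $\varepsilon\le1$ on all these inputs. Averaging $F$ over permutations of the labels preserves every $E_\sigma F$. So we may regard $F$ as a function of the partition $\tau$ into classes of equal labels, which has at most $q$ blocks. Then

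$$E_\sigma F=q^{-|\sigma|}\sum_{\tau\text{ coarsening }\sigma}q(q-1)\cdots(q-|\tau|+1)\,F(\tau).$$

For $|\sigma|\le q$, the coefficient of $F(\sigma)$ is nonzero. Induction on $|\sigma|$ gives $|F|\le M$, where $M$ depends only on $q$.

We use the Graham–Rothschild theorem [14] in the following form. Given $d\le L$ and a number of colors, any coloring of the $d$-block partitions of a sufficiently large finite set admits an $L$-block partition whose $d$-block coarsenings all have one color.

Fix $L\ge q$ and $\zeta>0$. Color partitions by the value of $F$ rounded to precision $\zeta$, and apply the theorem successively for $d=1,\dots,q$. For large $m$, we obtain an $L$-block partition and numbers $\vartheta_d\in[-M,M]$ such that $|F(\tau)-\vartheta_{|\tau|}|\le\zeta$ on all its coarsenings with at most $q$ blocks.

Let $\mu_N$ now denote the mean of $\vartheta_d$ for $N$ independent labels. Then $|\mu_N|\le M$ for all $N$, and

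$$|\mu_N-1\{N=1\}|\le\varepsilon+\zeta\qquad(N\le L).$$

The functions $s_1,\dots,s_q$ form a triangular basis for functions of $d$. By (7), $\mu_N=\sum_{j=1}^qa_jx_j^{N-1}$ for some coefficients $a_j$.

**The dual function.** Put

$$W(y)=(1-y)\prod_{j=1}^{q-1}\frac{x_j-y}{1-x_jy}=\sum_{n\ge0}w_ny^n.$$

This function is analytic on a neighborhood of the closed unit disk, vanishes at $x_1,\dots,x_q$, and has $w_0=\beta$. Hence $\sum_nw_n\mu_{n+1}=\sum_ja_jW(x_j)=0$, which gives

$$\beta\le(\varepsilon+\zeta)\sum_{n\ge0}|w_n|+M\sum_{n\ge L}|w_n|.\tag{10}$$

On the unit circle $|W|=|1-y|$, so $\sum w_n^2=2$. For $0\le x\le1$, the identity $|y-x|^2=(1-x)^2+x|1-y|^2$ implies both $|y-x|\ge1-x$ and $|y-x|\ge\frac{1+x}2|1-y|$. Therefore

$$|W'(y)|\le1+\sum_{j=1}^{q-1}\frac{|1-y|(1-x_j^2)}{|y-x_j|^2}\le2q,$$

and Parseval's identity gives $\sum n^2w_n^2\le4q^2$. Apply Cauchy–Schwarz separately to $n\le q$ and $n>q$:

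$$\sum_n|w_n|\le\sqrt{2(q+1)}+2q/\sqrt q\le4\sqrt q.$$

Finally, $\beta/(4\sqrt q)\ge0.62\,e^{-q}$. Choosing $\zeta$ small and $L$ large in (10), depending only on $q$, yields $\varepsilon>\frac12e^{-q}$. ∎

## D Proofs of Theorems 5 and 6

**Lemma 2** *Let $b=2$, $|T|\ge2$ and $j\in T$. For every $D$,*

$$h_T-g_T\ge(1-R_T)\,R_{T\setminus j}/32.$$

*Proof.* Let $p$ be the probability that the sets in $T$ have exactly two distinct minima. Let $v$ be the first element of their union, at position $t$, and put $V=\{i\in T:v\notin S_i\}$. If $V\ne\emptyset$, let $v'$ be the first element of $\bigcup_{i\in V}S_i$, at position $t+1+t'$.

The element $v$ is uniform on the union and independent of $t$. Given $(v,t)$, the element $v'$ is uniform on $\bigcup_{i\in V}S_i$ and independent of $t'$. Whether there are exactly two minima depends only on $(v,v')$.

The minimum of a uniform subset of an interval has a nonincreasing mass function. So $t$, and conditionally $t'$, is divisible by 4 with probability at least $1/4$. With probability at least $p/16$, there are thus exactly two minima, labeled $0$ and $1$. Hence $h_T-g_T\ge p/16$.

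There are exactly two minima if $v$ lies outside $\bigcap_{i\in T}S_i$ and $v'$ lies inside it, so $p\ge(1-R_T)R_T$. There are also exactly two if the minima of $T\setminus j$ agree and differ from $z_j$, so $p\ge R_{T\setminus j}-R_T$. Adding these bounds gives $2p\ge(1-R_T)R_{T\setminus j}$. ∎

**Theorem 5.** By Hoeffding's inequality, with probability at least $1-\alpha$, all $\hat g_V$ and $\hat h_V$ are within $\delta$ of their means. We prove (5) deterministically on this event.

Put $\kappa=\gamma\rho/32$, $\lambda=8/\kappa\ge256$, $\xi=\delta+\eta$ and $B=m!\,\lambda^{m-1}\xi$. We may assume $B<1/4$, since otherwise (5) is trivial. Lemma 2 with $j=\max T$ gives $h_T+g_T\ge h_T-g_T\ge\kappa$. So each denominator in the recursion for $\tilde U_T$ has absolute value at least $\kappa-2\delta\ge\kappa/2$.

Let $e_T=|\tilde U_T-U_T|/U$, which is zero for singletons. Theorem 1 and Eq. (4) give

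$$e_T\le\frac2\kappa\Big(2^{|T|}\xi+\sum_{\emptyset\ne V\subsetneq T}e_V\Big).$$

By induction, $e_T\le n!\,\lambda^{n-1}\xi$ when $|T|=n$. Indeed, for $n\ge2$, both $2^n$ and $\sum_{s=2}^{n-1}\binom ns s!\,\lambda^{s-1}$ are at most $2\,n!\,\lambda^{n-2}$.

It follows that $e_{[m]}\le B$ and $\sum_Ve_V\le B\exp(1/\lambda)\le2B$. Since $RU=\sum_{V\ne\emptyset}(-1)^{|V|+1}U_V$,

$$|\tilde R-R|\le\frac{3B}{1-B}\le4B.\qquad∎$$

**Theorem 6, sufficiency.** If $\min f_i\le\varepsilon\max f_i$, then $R\le\varepsilon$ and we return $0$. Otherwise, multiplying the two bounds that define $\eta$ gives $\eta^2\le12m^3/(\varepsilon D)$.

Put $\tau=\varepsilon/(100m)$. For a suitable $C_m$, the assumptions on $k$ and $D$ ensure that

$$4\,m!\,(256/\tau^2)^{m-1}(\delta+\eta)\le\tau.$$

In particular $2\delta\le\tau$. We work on the event used for Theorem 5.

Start with $J=\{1\}$, and process $j=2,\dots,m$ as follows.

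1. If $\hat h_{ij}-\hat g_{ij}<2\tau$ for some $i\in J$, skip $j$.
2. Otherwise, add $j$ to $J$ and apply (4) to the sets in $J$. If the estimate is at most $2\tau$, stop and return $0$.

At the end, return the last estimate, or $1$ if $J=\{1\}$.

Lemma 2 and the definitions give $(1-R_{ij})/32\le h_{ij}-g_{ij}\le1-R_{ij}$. So retained pairs satisfy $1-R_{ij}\ge\tau$, and every skipped $j$ has a retained partner $i$ with $1-R_{ij}\le96\tau$.

We claim that $R_J\ge\tau$ before each addition. This holds initially. When it holds, (5) applies to the enlarged family with $\gamma=\rho=\tau$, so the new estimate has error at most $\tau$. If the procedure continues, the claim persists. If it stops, then $R\le R_J\le3\tau\le\varepsilon$.

Suppose the procedure reaches the end. If the retained minima agree but not all $m$ minima agree, some skipped set disagrees with its partner. Hence $0\le R_J-R\le96m\tau$, and the total error is at most $\varepsilon$.

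**Theorem 6, necessity.** Compare the triples

$$\{0,1\},\{0,2\},\{0,3\}\qquad\text{and}\qquad\{1,2\},\{1,3\},\{2,3\}.$$

All sets have size 2 and all pairwise resemblances are $1/3$, but $R$ is $1/4$ for the first triple and $0$ for the second.

In the sparse model with $b=1$, the law of the three labels is invariant under flipping all of them. It is therefore determined by the pairwise agreement probabilities, and is the same for both triples. For $m>3$, repeat the third set.

By Lemma 1, the two laws of $k$ samples have total variation distance $O(mk/D)$. For large $D$, no estimator can be within $\varepsilon<1/8$ with probability $1-\alpha>1/2$ on both inputs. ∎
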